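# Exceptional Targets for Strong Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unions of $k$ initial segments under the uniform distribution, Antos and Lugosi showed that every sequence of learning rules has a fixed target whose expected error is at least about $k/(2n)$ infinitely often. We determine, for the same problem, how many targets can escape this bound. Consider the parameters in $[0,1]^k$ at which a sequence of rules has expected error at most $(k/2-\eta+o(1))/n$. As $\eta\to0$, the infimum over all rules of the Hausdorff or packing codimension of this set is of order $\eta^{2/3}$ for $k=1$, of order $\eta(\log(1/\eta))^{2/3+o(1)}$ for $k=2$, and of order $\eta$ for $k\ge3$. For the cumulative error it is of order $\eta$ for every $k$. We also show that if $\beta$ lies between an absolute constant and $k/2$, the largest sets on which error $\beta/n$ is attainable have dimension of order $\beta\log(k/\beta)$. All constants are independent of $k$.

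**Keywords:** strong minimax lower bounds, learning curves, superefficiency, fractal dimension

## 1. Introduction

Let $X$ be uniformly distributed on $[0,1]\times\{1,\dots,k\}$. To each $z\in[0,1]^k$ attach the concept

$$C_z=\bigcup_{i=1}^k\,[0,z_i]\times\{i\},$$

a union of $k$ initial segments (Haussler, Littlestone & Warmuth, 1994). A learning rule $g_n$ receives $n$ independent copies of $X$, labelled by an unknown target $C_z$, and returns a measurable classifier. The rule may be randomized, and its output need not be a concept. Write $R_n(z)$ for its expected probability of error.

Antos & Lugosi (1998) proved that for every sequence $\{g_n\}$, each of the inequalities

$$\limsup_{n\to\infty} nR_n(z)\ge\frac k2,\qquad \limsup_{n\to\infty}\frac1{\log n}\sum_{j\le n}R_j(z)\ge\frac k2 \tag{1}$$

holds for some $z$. Their argument gives a set of such $z$ of positive measure. The constant cannot be raised, since guessing the midpoint of each uncertain interval attains it at every $z\in(0,1)^k$. What can be improved is the quantifier on $z$. Define the *exceptional sets*

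$$S(\beta)=\Big\{z:\limsup_n nR_n(z)\le\beta\Big\},\qquad S^\Sigma(\beta)=\Big\{z:\limsup_n\frac1{\log n}\sum_{j\le n}R_j(z)\le\beta\Big\}.$$

Let $d_k(\beta)$ and $d_k^\Sigma(\beta)$ be the suprema of their dimensions over all sequences of rules. Throughout, dimension may be read as either Hausdorff or packing dimension. Clearly $d_k(\beta)\le d_k^\Sigma(\beta)$. An upper bound on $d_k(\beta)$ makes $\beta/n$ a strong minimax lower bound for *every* subclass whose parameter set has larger dimension.

Other work on individual learning curves has concentrated on which classes admit a hard distribution. Schuurmans (1997) treated chains of concepts, and Bousquet et al. (2021) classified the possible rates. Bousquet et al. (2023) determined the best coefficient of $1/n$ up to a universal factor. These results do not measure the set of easy targets.

In statistics, exceptional parameters are called points of superefficiency. Le Cam (1953) showed that in regular models they form a null set, and Vovk (2009) related them to computability. For logarithmic loss, see Rissanen (1984), Merhav & Feder (1995) and Barron & Hengartner (1998). We know of no earlier estimate of their dimension for the probability of error.

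A simple example suggests an answer. A rule that guesses the value $1/2$ for $j$ coordinates, and uses midpoints for the others, saves $j/2$ on a set of codimension $j$. One might therefore expect that saving $\eta$ always costs codimension $2\eta$, so that $d_k(\beta)=2\beta$. This fails in both directions. For $k\le2$ a small saving costs much more, while for large $k$ there are exceptional sets of dimension far above $2\beta$.

Section 2 passes to a limit experiment and proves the inequality on which most of the bounds rest. Section 3 treats the cumulative error and small values of $\beta/k$. Section 4 gives the main result: as $\eta\to0$,

$$k-d_k\Big(\frac k2-\eta\Big)\ \text{ is of order }\ \begin{cases}\eta^{2/3},&k=1,\\ \eta\,(\log(1/\eta))^{2/3+o(1)},&k=2,\\ \eta,&k\ge3.\end{cases}$$

Three lemmas for its proof are in the Appendix.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants, and $|B|$ for Lebesgue measure. We use the following standard facts (Falconer, 2003).

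- Hausdorff dimension is at most packing dimension. Packing dimension is at most the supremum of the upper box dimensions of the sets in any countable cover.
- Regard the binary expansion of $z$ as a sequence of letters from $\{0,1\}^k$. The concatenations of $M$ given words of length $m$ form a set of Hausdorff dimension $(\log_2M)/m$. A fixed prefix moves such a set into $(0,1)^k$, and we add one without further mention.

## 2. A limit experiment

For $x\in\mathbb R$ let $I=[x-\xi,x+\xi']$, where $\xi,\xi'$ are independent standard exponentials. This is the gap containing $x$ in a Poisson process of unit rate. Write $m$ for its midpoint, $\ell$ for its length, and $\mathbf E_x$ for expectation. The law of $I$ is $1_{\{x\in I\}}\,dI$, where $dI=e^{-\ell}\,dm\,d\ell$. The difference $m-x$ has density $e^{-2|y|}$.

For $z\in\mathbb R^k$ we observe the *cell* $I=I_1\times\dots\times I_k$, whose sides are independent intervals of this kind around $z_1,\dots,z_k$. An *estimator* is a measurable map $\hat z(I)$, and its *gain* is

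$$\gamma(z)=\frac k2-\mathbf E_z\|\hat z(I)-z\|_1.$$

The midpoint has gain zero. An estimator is *confined* if $\hat z(I)\in I$. Projecting onto $I$ never decreases the gain.

Given a sequence of rules, put $r_t(z)=kt\,\mathbf ER_{N}(z)$, where $N=N_{kt}$ is Poisson with mean $kt$.

**Lemma 1.** (i) *For every sequence of rules and every $t\ge1$, some confined estimator satisfies $\gamma(tz)\ge k/2-r_t(z)$ for all $z\in[0,1]^k$.*

(ii) *Given estimators with gains $\gamma_n$, there are rules with $nR_n(z)\le k/2-\gamma_n(nz/k)+o(1)$ for every $z\in(0,1)^k$.*

**Proof:** (i) Put independent unit-rate Poisson processes on $k$ lines, and label line $i$ by the threshold $tz_i$. The points in $[0,t]$, divided by $t$ and randomly ordered, form a sample of size $N$. Let $B_i$ be the part of segment $i$ that $g_N$ labels 1. As in Lemma 3 of Antos & Lugosi (1998), $|B_i\triangle[0,z_i]|\ge\big||B_i|-z_i\big|$. So $Y=(t|B_i|)_{i\le k}$ satisfies $\mathbf E\|Y-tz\|_1\le r_t(z)$.

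Given the cell $I$, the remaining points are Poisson outside its sides, and their labels are determined. Thus $\mathbf E\{Y\mid I\}$ does not involve $z$. Project it onto $I$ and apply Jensen's inequality.

(ii) We may assume that the estimators are confined. Put $t=n/k$, let $I$ be $t$ times the closed box of parameters consistent with the data, and output $C_{\hat z(I)/t}$. Then $n$ times the probability of error equals $\|\hat z(I)-tz\|_1$, which is at most $\sum_i\ell_i$.

On any bounded range, for large $n$, the $2k$ distances from $tz$ to the faces of $I$ have joint survival function $(1-\sum u_j/n)^n$. By Scheffé's lemma they converge in total variation to independent exponentials. Each has tail at most $e^{-u}$, so the error in the expected loss tends to zero uniformly over confined estimators. □

Fix $\beta'>\beta$. The set $S(\beta)$ is covered by the countably many *pieces* $\{z:nR_n(z)\le\beta'\text{ for all }n\ge n_0\}$. Uniformly on each piece,

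$$r_t(z)\le\beta'+o(1)\qquad(t\to\infty). \tag{2}$$

Similarly, $S^\Sigma(\beta)$ is covered by the pieces $\{z:\sum_{j<n}R_j(z)\le\beta'\log(n+1)+n_0\text{ for all }n\}$. Since $\int_0^Tk\,\mathbf P\{N_{kt}=n\}\,dt=\mathbf P\{N_{kT}>n\}$, uniformly on each of these we have

$$\int_1^Tr_t(z)\frac{dt}t\le\mathbf E\sum_{n<N_{kT}}R_n(z)\le\beta'\log T+O(1). \tag{3}$$

The next inequality is of the van Trees type (see Gill & Levit, 1995). Its additional terms say that an estimator pays for any variation of its risk.

**Lemma 2.** *Let $G$ be the gain of a confined estimator for $k=1$, and put $\theta=1/416$. Then $|G|\le1$, and $G$ is Lipschitz with constant 3. For every Lipschitz $\varphi\ge0$ with $\varphi,\varphi'\in L^2(\mathbb R)$,*

$$\int\varphi^2\big(G+\theta G^2+\theta G'^2\big)\le72\int\varphi'^2.$$

**Proof:** Put $s=s(I)=\hat z(I)-m$, so that $|s|\le\ell/2$. Let $T_I$ be the segment between $m$ and $m+s$. Then $G=\int D_I\,dI$, where

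$$D_I(x)=1_{\{x\in I\}}\big(|m-x|-|m+s-x|\big).$$

We have $|D_I|\le|s|$ and $\int D_I(x)\,dx=-s^2$. The function $D_I$ has a jump of size $|s|$ at each end of $I$, has slope $\pm2$ on $T_I$, and is constant elsewhere. Hence $|G(x)|\le\mathbf E_x|s|\le1$, and $G$ is absolutely continuous with $|G'|\le u_1+u_2+2p\le3$, where

$$u_1(x)=\int|s([x,x+\ell])|e^{-\ell}d\ell,\quad u_2(x)=\int|s([x-\ell,x])|e^{-\ell}d\ell,\quad p(x)=\int1_{\{x\in T_I\}}\,dI.$$

Let $\mathcal E=\int s^2\max_I\varphi^2\,dI$, which is finite by the assumptions on $\varphi$. By the Cauchy–Schwarz inequality, $G(x)^2\le2\,\mathbf E_x(s^2/\ell)$, so $\int\varphi^2G^2\le2\mathcal E$. Likewise $\int\varphi^2u_j^2\le\mathcal E$.

If $T_I$ meets $T_{I'}$ and $|s'|\le|s|$, then $|m'-m|\le2|s|$. The intervals $I'$ with this last property have measure $4|s|$. By symmetry,

$$\int\varphi^2p^2=\iint\Big(\int_{T_I\cap T_{I'}}\varphi^2\Big)dI\,dI'\le8\mathcal E.$$

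Since $G'^2\le3(u_1^2+u_2^2+4p^2)$, we get $\int\varphi^2(G^2+G'^2)\le104\,\mathcal E$.

Now let $\varphi_0$ be the minimum of $\varphi$ on $I$, and $\omega$ its oscillation there. Then

$$\int\varphi^2D_I\le-s^2\varphi_0^2+|s|\ell(2\varphi_0\omega+\omega^2)\le-\tfrac12s^2\varphi_0^2+\tfrac52\ell^2\omega^2\le-\tfrac14s^2\max_I\varphi^2+3\ell^2\omega^2.$$

Integrate over $I$, using $\omega^2\le\ell\int_I\varphi'^2$ and $\mathbf E_x\ell^3=24$. This gives $\int\varphi^2G\le-\mathcal E/4+72\int\varphi'^2$, and the lemma follows. □

For general $k$, fix $i$ and the product $J$ of the sides other than $I_i$. The $i$th coordinate of a confined estimator is then a confined estimator in one dimension. Denoting its gain by $G_{i,J}$, we have

$$\gamma(z)=\sum_{i=1}^k\mathbf E_z\,G_{i,J}(z_i). \tag{4}$$

## 3. Bounds for the cumulative error

**Theorem 1.** *For all $k\ge1$ and $0<\eta<k/2$,*

$$\frac\eta{800}\le k-d_k^\Sigma\Big(\frac k2-\eta\Big)\le2\eta.$$

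**Theorem 2.** *There is an absolute constant $\beta_0$ such that for $\beta_0\le\beta\le k/2$,*

$$\beta\log\frac k\beta\lesssim d_k(\beta)\le d_k^\Sigma(\beta)\le\beta\log\frac{2ek}\beta.$$

*Remark.* By Theorem 1, both inequalities in (1) hold outside a set that is null and meagre. Dimension is stable under countable unions, so the upper bounds on dimension also hold for the union of the exceptional sets of all computable sequences of rules.

The proofs compare error with information gain, in the spirit of Haussler, Kearns & Schapire (1994). For a measure $\rho$ and a point $x\in I$, let $p$ and $q$ be the fractions of the $\rho$-mass and of the length of $I$ that lie to the left of $x$. Write $\mathrm{kl}(p,q)$ for the binary relative entropy and $\mathrm{ent}(p)$ for the binary entropy.

**Lemma 3.** *If $G$ is as in Lemma 2 and $\rho$ is a finite measure with finite support, then*

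$$\int G\,d\rho\le800\int\mathbf E_x\{\rho(I)\,\mathrm{kl}(p,q)\}\,dx.$$

**Proof:** Assume $\rho\neq0$, and let $f(x)=\int e^{-2|x-y|}\rho(dy)$. Then $\rho=f-f''/4$ in the sense of distributions. Lemma 2 with $\varphi=\sqrt f$ gives

$$\int G\,d\rho=\int Gf+\frac14\int G'f'\le\Big(18+\frac1{64\theta}\Big)\int\frac{f'^2}f\le25\int\frac{f'^2}f.$$

For almost every $x$ we have $\ell\rho(I)(p-q)=\xi'\rho([x-\xi,x])-\xi\rho([x,x+\xi'])$. Direct integration therefore yields

$$\mathbf E_x\{\ell e^{-\ell}\rho(I)(p-q)\}=-\frac{f'(x)}{16},\qquad\mathbf E_x\{e^{-\ell}\rho(I)\}=\frac{f(x)}4.$$

Since $\ell^2e^{-\ell}\le1$, the Cauchy–Schwarz inequality gives $f'^2/f\le64\,\mathbf E_x\{\rho(I)(p-q)^2\}$. Finally, $2(p-q)^2\le\mathrm{kl}(p,q)$. □

**Lemma 4.** *Let $k=1$ and $2^j\le t<2^{j+1}$. Consider the estimator that returns $t$ times a dyadic rational of smallest denominator in $I/t$. If $z\in(0,1)$ has binary digits $\epsilon_l$, then its expected loss at $tz$ is $\lesssim2^{-j}+\sum_l\epsilon_l2^{-|l-j|}$.*

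**Proof:** Let $y$ be $z$ truncated after $j$ digits. Let $l_0$ be the position of the last nonzero digit of $y$, or 0 if there is none. Put $\sigma=t(z-y)\le2\sum_{l>j}\epsilon_l2^{j-l}$.

If $ty\in I$ and $\ell<2^{j-l_0}$, the estimate is $ty$ and the loss is $\sigma$. Otherwise the loss is at most $\ell$. It remains to note that $\mathbf E\{\ell;\,ty\notin I\}\le3\sigma$ and $\mathbf E\{\ell;\,\ell\ge2^{j-l_0}\}\le6\cdot2^{l_0-j}$. □

**Proof of Theorems 1 and 2:**

*Step 1: upper bounds on dimension.* Fix a piece of $S^\Sigma(\beta)$, and suppose that it meets $M$ cubes of the grid of side $1/T$. Choose one of its points in each of these cubes, and let $\pi$ be uniform on the chosen points.

On each of $k$ lines, let points arrive as a Poisson process of unit rate in space and time. By time $t$ they cut $\mathbb R^k$ into boxes $B$. Define

$$K(t)=\mathbf E\sum_B\pi(B)\log\frac{\pi(B)}{|B|},\qquad H(t)=-\mathbf E\sum_B\pi(B)\log\pi(B).$$

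Only boxes that meet $[0,1]^k$ contribute, so Jensen's inequality gives $K(1)\ge-k\log3$ and $H(1)\le k\log2$. At time $T$, the box around a given point has sides $\ell_i/T$, with $\ell_i$ distributed as in Section 2. Its $\pi$-mass is at most $\prod_i(2+\ell_i)/M$. Hence

$$K(T)\le k\log T-\log M+O(1),\qquad H(T)\ge\log M-O(1). \tag{5}$$

When a new point splits $B$, the two sums increase by $\pi(B)\,\mathrm{kl}(p,q)$ and $\pi(B)\,\mathrm{ent}(p)$. By the compensation formula, $K$ and $H$ are the integrals of their expected jump rates. To write these rates, dilate space by $t$. Let $\rho_{i,J}$ be the $i$th marginal of the dilated prior, restricted to the points whose other coordinates lie in $J$. The gaps of a unit-rate process have intensity measure $dI$, so

$$tK'(t)=\int\mathrm{kl}(p,q)\,d\nu,\qquad tH'(t)=\int\mathrm{ent}(p)\,d\nu,$$

where

$$\int F\,d\nu=\sum_i\int dJ\int\mathbf E_x\{\rho_{i,J}(I)\,F\}\,dx.$$

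The measure $\nu$ has total mass $\sum_i\mathbf E\ell_i=2k$.

Put $\bar r_t=\int r_t\,d\pi$. Lemma 1(i), (4) and Lemma 3 give $k/2-\bar r_t\le800\,tK'(t)$. Integrating against $dt/t$, and using (3) and (5), we get

$$(k/2-\beta')\log T\le800\,(k\log T-\log M)+O(1).$$

So the piece has upper box dimension at most $k-(k/2-\beta')/800$. Letting $\beta'\downarrow\beta$ proves the first inequality of Theorem 1.

Next, $|\hat z_i-z_i|=\int|1_{\{\hat z_i\le x\}}-1_{\{z_i\le x\}}|\,dx$. The average loss of any estimator is therefore at least $\int\min(p,1-p)\,d\nu$, and so this integral is at most $\bar r_t$. For $\lambda\ge0$ we have $\mathrm{ent}(p)\le\lambda\min(p,1-p)+e^{-\lambda}$. Thus $tH'(t)\le\lambda\bar r_t+2ke^{-\lambda}$.

By (3) and (5), the piece has upper box dimension at most $\lambda\beta'+2ke^{-\lambda}$. The choice $\lambda=\log(2k/\beta)$ gives the last inequality of Theorem 2.

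*Step 2: examples.* For Theorem 1, fix a rational $\alpha\in(2\eta/k,1)$ and a large integer $P$ with $\alpha P$ an integer. Consider the $z$ whose digits vanish, in all coordinates, in the first $\alpha P$ positions of every block of $P$ positions. They form a set of dimension $k(1-\alpha)$.

Let $t=n/k\in[2^j,2^{j+1})$. Apply Lemma 4 in each coordinate if $j$ lies in one of the prescribed runs of zeros, at distance at least $\sqrt P$ from its ends. Otherwise use midpoints. By Lemma 1(ii), the coefficient of $\log n$ in the cumulative error is at most $(1-\alpha)k/2$ plus a term that vanishes as $P\to\infty$. For large $P$ this is below $k/2-\eta$. Now let $\alpha\downarrow2\eta/k$.

For Theorem 2, consider the $z$ in whose expansion every letter has exactly $s$ ones. They form a set of dimension $\log_2\binom ks\ge s\log_2(k/s)$. Apply Lemma 4 in every coordinate and for every $n$. Summing over coordinates gives $\limsup nR_n(z)\le As$ for an absolute constant $A\geq1$. Take $\beta_0=A$ and $s=\lfloor\beta/A\rfloor$. □

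## 4. Bounds for the expected probability of error

The rule used for Theorem 1 saves a great deal at a few sample sizes and nothing at the others. A target in $S(k/2-\eta)$ must enjoy a saving at every large sample size. The cost of this depends on $k$.

**Theorem 3.** *Put $\delta_k(\eta)=k-d_k(k/2-\eta)$. There is an absolute constant $\eta_0>0$ such that for $0<\eta\le\eta_0$,*

$$\delta_1(\eta)\asymp\eta^{2/3},\qquad\frac{\eta\log^{2/3}(1/\eta)}{(\log\log(1/\eta))^6}\lesssim\delta_2(\eta)\lesssim\eta\log^{2/3}(1/\eta).$$

*For all $k\ge3$ and $0<\eta<k/2$, we have $\delta_k(\eta)\asymp\eta$.*

*Remark.* For example, let $\delta$ be small. Every class of thresholds whose parameter set has packing dimension above $1-\delta$ obeys the strong minimax lower bound $(1/2-O(\delta^{3/2}))/n$ under the uniform distribution. The exponent $3/2$ cannot be increased.

*Remark.* Corollary 1 of Antos & Lugosi (1998) embeds this learning problem into halfspaces, balls and other classes. Theorems 1–3 apply to the embedded distributions and families of targets.

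*Remark.* For $k=2$ we do not determine the power of $\log\log(1/\eta)$.

The idea of the construction is to give up the targets in a sparse array of thin slabs. Pushing the estimate out of a slab of width $h$ gains about $h^3$ nearby. A vector field then spreads this gain to the distant targets. The amount that can be carried to distance $w$ is of order $1/\Gamma(w)$, where

$$\Gamma(w)=w,\quad\log w,\quad1\qquad\text{for }k=1,\ 2,\ 3.$$

The same distinction between recurrence and transience underlies the phenomenon of Stein (1956), as Brown (1971) showed. Levit (1980) and Bickel (1981) studied the related gain from restricting the parameter in regular models.

**Proof of Theorem 3:**

*Step 1: examples for $k\le3$.* Let $w_0=2^p$ be large, and put $h_0=\Gamma(w_0)^{-1/3}$. For $t=n/k\in[2^j,2^{j+1})$, use the estimator of Lemma 5 with period $w=t2^{p-j}\in[w_0,2w_0)$. After a translation of this estimator, its gain at $tz$ is $\gtrsim h_0^3w_0^{-k}$ unless

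$$2^{j-p}z\in\mathbb Z^k+\prod_{i=1}^k(0,2^{-p_i}).$$

Here the integers $p_i$ do not depend on $n$. They satisfy $2^{-p_1}\asymp h_0/w_0$ and $2^{-p_i}\asymp1/w_0$ for $i\ge2$.

Put $q=\max p_i$. Call a word of $q$ letters *forbidden* if, for every $i$, its $i$th coordinate begins with $p_i$ zeros. By Lemma 1(ii), every $z$ whose expansion eventually contains no forbidden word belongs to $S(k/2-\eta)$, provided $\eta$ is at most a small absolute multiple of $h_0^3w_0^{-k}$.

A random word of length $q$ is forbidden with probability $\varrho\asymp h_0w_0^{-k}$, and $4q\varrho\le1$ for large $w_0$. We use a standard counting argument (see Rosenfeld, 2020). Let $P_m$ be the probability that a random word of length $m$ contains no forbidden word. Then $P_m=1$ for $m<q$, and afterwards $P_{m+1}\ge P_m-\varrho P_{m+1-q}$. Since $(1-2\varrho)^{-q}\le2$, induction gives $P_{m+1}\ge(1-2\varrho)P_m$.

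No forbidden word contains the letter $(1,\dots,1)$. So the $2^{km}P_m$ admissible words, each followed by this letter, can be concatenated freely. Letting $m\to\infty$, we obtain

$$\delta_k(\eta)\le-\log_2(1-2\varrho)\lesssim h_0w_0^{-k}.$$

Given a small $\eta$, take the largest $w_0$ allowed. Then $\eta\asymp w_0^{-k}/\Gamma(w_0)$, and $\delta_k(\eta)\lesssim\eta\,\Gamma(w_0)^{2/3}$. For $k=1$ we have $w_0\asymp\eta^{-1/2}$, and for $k=2$ we have $\log w_0\asymp\log(1/\eta)$. This gives the upper bounds for $k\le3$ and small $\eta$.

*Step 2: the case $k\ge3$.* For $\eta\le\eta_0$, use the estimators of Step 1 in three coordinates and midpoints in the rest. For $\eta>\eta_0$, guess $\lceil2\eta\rceil$ coordinates as in the Introduction. In both cases $\delta_k(\eta)\lesssim\eta$. The reverse inequality follows from Theorem 1.

*Step 3: a window with few holes.* Now let $k\le2$. Let $D$ be a large absolute constant, let $\eta$ be small, and choose a power of two $w$ with $D\le\eta w^2<4D$. Suppose that, for some rules, $S(k/2-\eta)$ has packing dimension above $k-\delta$, where $\delta$ is specified in Steps 4 and 5. We shall deduce that $\eta w^2\lesssim1$, with a constant that does not involve $D$. For large $D$ this is a contradiction, so $\delta_k(\eta)\ge\delta$.

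Take $\beta'=k/2-0.9\eta$. Some piece $F$ has upper box dimension above $k-\delta$. By (2) and Lemma 1(i), for every large $t$ there is a confined estimator with $\gamma\ge0.8\eta$ on $tF$.

Lemma 6 provides such a $t$ and a dyadic cube $W$ of side $w$ that meets $tF$. Its *holes* are the maximal dyadic subcubes that miss $tF$ and have side at least $w^{-4}$. For a power of two $a_0$ chosen in advance, their sides $a$ satisfy

$$\sum_{\text{holes}}\frac{a^k}{1+\log_2^2(a/a_0)}\le24\,\delta w^k. \tag{6}$$

The gain is Lipschitz with an absolute constant. This follows from (4) and Lemma 2, because the laws of the gaps around $y$ and $y'$ are within $|y-y'|$ in total variation. Put $u=\eta/2-\gamma$. A point of $W$ outside the holes is within $2w^{-4}$ of $tF$, and the parent of a hole meets $tF$. Therefore

$$u\le0\ \text{ in $W$ outside the holes},\qquad u\lesssim a\ \text{ in a hole of side }a. \tag{7}$$

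*Step 4: the case $k=1$.* Let $a_0\asymp w^{-1/3}$ and $\delta=a_0/(48w)$, so that $\delta\asymp\eta^{2/3}$. With $x=a/a_0$, inequality (6) reads $\sum x/(1+\log_2^2x)\le1/2$. A power of two $x\ge1$ would contribute at least $4/5$, so every $x$ is below 1. For such powers of two, $x^3\le x/(1+\log_2^2x)$. Hence $\sum a^3\le a_0^3\lesssim1/w$.

Consider the components of $\{u>0\}$ in the interior of $W$. A component of length $\lambda$ contains a dyadic interval of length at least $\lambda/4$. That interval misses $tF$ and, by (7), lies in a hole. These intervals are disjoint, so $\sum\lambda^3\le64\sum a^3\lesssim1/w$.

Let $\varphi$ be the tent function of height 1 on $W$. The product $\varphi u$ vanishes at the ends of each component. Integrating over one component, we get

$$\int\varphi^2u\le\int\varphi u\le\lambda^{3/2}\|(\varphi u)'\|_2\le\frac{\lambda^3}{2\theta}+\theta\int\big(\varphi^2\gamma'^2+\varphi'^2u^2\big).$$

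Sum over the components, and recall that $|u|\le2$. Together with Lemma 2, this gives

$$\frac{\eta w}6=\int\varphi^2\gamma+\int\varphi^2u\lesssim\int\varphi'^2+\sum\lambda^3\lesssim\frac1w,$$

as required.

*Step 5: the case $k=2$.* Put $\Lambda=\log w$, $h=\Lambda^{-1/3}$ and $a_0=1$. Define $\delta$ by

$$24\,\delta w^2=\Lambda^{2/3}(\log\Lambda)^{-6}.$$

This $\delta$ has the order claimed in the theorem. By (6), no hole has side above $\Lambda$. Let $U$ be the union of the holes of side at least $\Lambda^{-2}$. Then (6) and (7) give

$$|U|\lesssim\Lambda^{2/3}(\log\Lambda)^{-4},\qquad\int_{W\setminus U}u_+\lesssim\sum_{a<\Lambda^{-2}}a^3\lesssim1. \tag{8}$$

Call a unit lattice square $Q$ *heavy* if $|U\cap Q|>h$. There are $\lesssim\Lambda$ heavy squares. Let $Z$ be their union, and define

$$\varphi(z)=\min\Big\{1,\ \frac4w\,\mathrm{dist}(z,W^c),\ \frac2\Lambda\log_+\mathrm{dist}(z,Z)\Big\}.$$

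For each unit square $Q$, let $Q^*$ be the concentric square of side 3. Let $\varphi_Q$ be the value of $\varphi$ at the centre, and $\sigma_Q$ its Lipschitz constant on $Q^*$.

The second term in the minimum contributes $O(1)$ to $\sum\sigma_Q^2$. The third is active only within distance $\sqrt w$ of $Z$. Its gradient at distance $r$ is $\lesssim1/(\Lambda(1+r))$, so it contributes $O(1/\Lambda)$ for each heavy square. Also, $\varphi=1$ on the central square of side $w/2$, apart from an area $O(\Lambda w)$. Thus

$$\sum_Q\sigma_Q^2\lesssim1,\qquad\sum_Q\varphi_Q^2\gtrsim w^2.$$

Define

$$\psi(z)=\sum_{i=1}^2\mathbf E_z\big\{G_{i,J}(z_i)^2+G_{i,J}'(z_i)^2\big\}. \tag{9}$$

Then $\gamma^2\le2\psi\le40$. Applying Lemma 2 along the coordinate lines in (4) gives

$$\int\varphi^2(\gamma+\theta\psi)\le72\int|\nabla\varphi|^2.$$

On $Q^*$ we have $|\varphi-\varphi_Q|\le3\sigma_Q$, and consequently

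$$|\varphi^2-\varphi_Q^2|\,|\gamma|\le\tfrac\theta2\varphi^2\psi+O(\sigma_Q^2),\qquad\varphi_Q^2\psi\le2\varphi^2\psi+O(\sigma_Q^2).$$

Almost every point lies in nine squares $Q^*$. It follows that

$$\sum_Q\varphi_Q^2\Big(\int_Q\gamma+\frac\theta{36}\int_{Q^*}\psi\Big)\lesssim1. \tag{10}$$

If $\varphi_Q\ne0$, then $Q$ lies in $W$ and is not heavy. For such a square, Lemma 7 and the arithmetic–geometric mean inequality give

$$\frac\eta2-\int_Q\gamma\le2\int_{Q\setminus U}u_++\frac\theta{36}\int_{Q^*}\psi+O\big(h^2\log^4(1/h)\,|U\cap Q|\big).$$

Multiply by $\varphi_Q^2\le1$ and sum. By (8) and (10),

$$\eta w^2\lesssim1+h^2\log^4(1/h)\,|U|\lesssim1.$$

This is the contradiction announced in Step 3. □

## Appendix: Lemmas for Theorem 3

**Lemma 5.** *There is an absolute constant $b$ with the following property. Let $k\le3$, let $w$ be large, and put $h=\Gamma(w)^{-1/3}$. Then some estimator has gain $\gamma(z)\gtrsim h^3w^{-k}$ at every $z$ outside the slabs*

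$$v+(-h,h)\times(-b,b)^{k-1},\qquad v\in w\mathbb Z^k.$$

**Proof:** We build two estimators and average them.

*The first estimator.* For a smooth vector field $V$, use $m+V(m)$ when all sides of the cell have length at most 1, and the midpoint $m$ otherwise. For real $y$ and $s$,

$$|y|-|y+s|\ge-s\,\mathrm{sign}(y)-2|s|1_{\{|y|\le|s|\}}.$$

Given the lengths, the differences $m_i-z_i$ are independent and uniform on $[-\ell_i/2,\ell_i/2]$. Apply the inequality with $y=m_i-z_i$ and $s=V_i(m)$. Expand $V_i$ to first order around $z$ in the first term, and use $\mathbf E(1/\ell_i)=1$ in the second. The gain satisfies

$$\gamma_1(z)\ge-c_0\,\mathrm{div}V(z)-O\Big(\sup_{|y-z|\le1}\big(|V(y)|^2+|\nabla^2V(y)|\big)\Big), \tag{11}$$

where $c_0=\mathbf E\{\ell_1/4;\ \max\ell_i\le1\}>0$.

Let $B\ge1$ and $0<\tau\le1/B$ be constants to be fixed. Put $\kappa=\tau h^3=\tau/\Gamma(w)$ and

$$\Phi(r)=\int_r^{2w}\big(y^{k-1}w^{-k}+B\kappa y^{1-k}+By^{-2}\big)\,dy.$$

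Since $\int_1^{2w}y^{1-k}dy\le2\Gamma(w)$, the functions $\Phi$, $r\Phi'$ and $r^2\Phi''$ are bounded on $[B,2w]$ by absolute constants.

Choose a smooth cutoff $\chi$ that equals 1 on $[2B,w]$, vanishes outside $[B,2w]$, and decreases on $[w,2w]$. We may arrange that $\chi$, $r\chi'$ and $r^2\chi''$ are bounded by absolute constants. Define

$$V_0(x)=\kappa\,\Phi(|x|)\chi(|x|)\frac x{|x|^k},\qquad V(x)=\sum_{v\in w\mathbb Z^k}V_0(x-v).$$

With $r=|x|$, we have $|\nabla^jV_0|\lesssim\kappa r^{1-k-j}$ for $j=0,1,2$, with constants independent of $B$. Moreover, $-\mathrm{div}V_0=-\kappa r^{1-k}(\Phi\chi)'$. This is nonnegative for $r\ge2B$, and for $2B\le r\le w$ it equals

$$\kappa w^{-k}+B\big(\kappa^2r^{2-2k}+\kappa r^{-k-1}\big).$$

Now let $r\le w$ be the distance from $z$ to the lattice. Only boundedly many terms of $V$ are nonzero near $z$. If $r\ge2B$, the error term in (11) is therefore $\lesssim\kappa^2r^{2-2k}+\kappa r^{-k-1}$. Fix $B$ large enough to absorb it. We obtain, for an absolute constant $A$,

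$$\gamma_1(z)\ge c_0\kappa w^{-k}\ \text{ if }r\ge2B,\qquad\gamma_1(z)\ge-A\kappa\ \text{ if }r<2B.$$

*The second estimator.* Put $b=2B+1$. Suppose that, for some lattice point $v$, we have $|m_1-v_1|<h$ and $I_i\subset(v_i-b,v_i+b)$ for all $i\ge2$. Then move $m_1$ to the nearer of $v_1\pm h$. In all other cases keep the midpoint.

Let $z$ lie outside the slabs. The event attached to $v$ can have positive probability only if $|z_1-v_1|\ge h$. Since $m_1-z_1$ has density $e^{-2|y|}$, this event then contributes

$$\mathbf P\{I_i\subset(v_i-b,v_i+b)\text{ for }i\ge2\}\;e^{-2|z_1-v_1|}\int_0^h(h-y)(e^{2y}-e^{-2y})\,dy$$

to the gain $\gamma_2(z)$. The integral is at least $2h^3/3$. So $\gamma_2(z)\ge0$, and $\gamma_2(z)\ge c_1h^3$ when $r<2B$, where $c_1>0$ depends only on $B$.

Finally, fix $\tau\le1/B$ with $A\tau\le c_1/2$. By convexity of the loss, the average of the two estimators has gain at least $(\gamma_1+\gamma_2)/2\gtrsim h^3w^{-k}$ outside the slabs. □

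The next lemma is a weighted form of the familiar link between porosity and dimension (compare Koskela & Rohde, 1997).

**Lemma 6.** *Let $w\ge2$ and $a_0$ be powers of two, and let $0<24\,\delta\log_2w\le1$. If $F\subset[0,1]^k$ has upper box dimension above $k-\delta$, then for arbitrarily large $t$ some dyadic cube $W$ of side $w$ meets $tF$ and satisfies (6).*

**Proof:** Put $q=4\log_2w$. Let $N_j$ count the dyadic cubes of level $j$, that is, of side $2^{-j}$, that meet $F$. For arbitrarily large $j_0$ we have $N_{j_0+3q}\ge2^{3q(k-\delta)}N_{j_0}$. So in some cube $Q_0$ of level $j_0$, the cubes of level $j_0+3q$ that meet $F$ fill a fraction at least $1-3q\delta\ge1/2$.

For $j_0<l\le j_0+3q$, let $v_l$ be the fraction of $Q_0$ covered by the maximal dyadic cubes that miss $F$ and have level $l$. Then $\sum v_l\le3q\delta$. Since $\sum_{i\in\mathbb Z}(1+i^2)^{-1}<4$, averaging over $j_0+q<j\le j_0+2q$ yields a $j$ with

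$$\sum_l\frac{v_l}{1+(j-l-\log_2a_0)^2}\le12\,\delta.$$

Put $t=2^j$, and divide $tQ_0$ into dyadic cubes of side $w$. At least half of them meet $tF$, and all their holes are counted in the last sum. One of these cubes therefore satisfies (6). □

The last lemma combines approximation on a hyperbolic cross with an $L^1$ uncertainty argument of the kind used by Donoho & Stark (1989).

**Lemma 7.** *Let $\gamma$ be the gain of a confined estimator for $k=2$, let $\psi$ be as in (9), and let $u$ be a constant minus $\gamma$. Let $Q$ be a unit square, and let $U\subset Q$ have measure at most $h$, where $h$ is sufficiently small. Then*

$$\int_Qu-2\int_{Q\setminus U}u_+\lesssim h\log^2(1/h)\Big(|U|\int_{Q^*}\psi\Big)^{1/2}.$$

**Proof:** Write $Q=Q_1\times Q_2$ and $\Psi=\int_{Q^*}\psi$. Let $P_j$ denote averaging over the dyadic subintervals of length $2^{-j}$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. The functions $u_{jl}=(\Delta_j\otimes\Delta_l)u$ form an orthogonal decomposition of $u$ on $Q$. We first show that

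$$\|u_{jl}\|_2^2\lesssim(j+l+1)\,4^{-j-l}\,\Psi\qquad\text{for }j+l\ge1. \tag{12}$$

By symmetry it suffices to treat the term $i=1$ of (4). View this term as the function $Y(y)=\int_{J\ni y}G_{1,J}\,dJ$ of $y\in Q_2$. It takes values in the Hilbert space with norm $\|G\|^2=\int_{Q_1}(G^2+G'^2)$. Poincaré's inequality gives $\|\Delta_jG\|_2\lesssim2^{-j}\|G\|$. So it is enough to prove

$$\int_{Q_2}\|\Delta_lY\|^2\lesssim(l+1)4^{-l}\Psi.$$

For $l=0$ this is Jensen's inequality. For $l\ge1$, fix a dyadic interval $T\subset Q_2$ of length $\lambda=2^{1-l}$. The intervals $J\supset T$ contribute a constant to $Y$ on $T$, which $\Delta_l$ removes. Every other $J$ that contains $y\in T$ has an endpoint in $T$. By the Cauchy–Schwarz inequality, the squared norm of their contribution is at most

$$\mathbf E\,\frac{1_{\{\min(\xi,\xi')\le\lambda\}}}{\min(\xi+\xi',1)}\ \cdot\int_{J\text{ has an endpoint in }T}\min(|J|,1)\,\|G_{1,J}\|^2\,dJ.$$

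The first factor is $\lesssim\lambda\log(2/\lambda)$. An interval $J$ that meets $Q_2$ has length at least $\min(|J|,1)$ inside the corresponding side of $Q^*$. So the second factors, summed over $T$, total at most $2\Psi$. Integration over $y\in T$ supplies another factor $\lambda$, and (12) follows.

Next, $\|u_{jl}\|_\infty\le4\cdot2^{j+l}\|u\|_1$. Let $r$ be the largest integer with $4h\sum_{j+l\le r}2^{j+l}\le1/2$. Then $r\asymp\log(1/h)$ and $2^{-r}\asymp h\log(1/h)$. Split $u=u_{\rm low}+u_{\rm high}$ according to whether $j+l\le r$. By the choice of $r$ and by (12),

$$\int_U|u_{\rm low}|\le\tfrac12\|u\|_1,\qquad\|u_{\rm high}\|_2^2\lesssim r^24^{-r}\Psi\lesssim h^2\log^4(1/h)\,\Psi.$$

Since $\int_Qu=2\int_Qu_+-\|u\|_1$, we conclude that

$$\int_Qu-2\int_{Q\setminus U}u_+\le2\int_U|u|-\|u\|_1\le2|U|^{1/2}\|u_{\rm high}\|_2.\qquad□$$
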